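\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[a4paper, left=3.5cm, right=3.5cm, top=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}_0(\Omega)}
\newcommand{\Linf}{L^{\infty}(\Omega)}
\newcommand{\Cinf}{C_c^{\infty}(\Omega)}
\newcommand{\Ltwo}{L^2(\Omega)}
\newcommand{\Lmu}{L_{\mu}^2(\Omega)}
\newcommand{\io}{\int_{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\caps}{\operatorname{cap}_s}
\newcommand{\gammaTo}{\xrightarrow{\gamma}}
\newcommand{\dual}[2]{\langle #1,#2\rangle_W}
\numberwithin{equation}{section}

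\begin{document}

\title{A short proof of $\gamma$-compactness for capacitary measures in fractional order Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bfseries Abstract.}
Let $\Omega$ be a bounded Lipschitz domain and $s\in(0,1)$. Lentz proved that every sequence of capacitary measures for $H_0^s(\Omega)$ has a $\gamma$-convergent subsequence. We give a shorter proof that covers the same inner products and yields the same formula for the limit. The limit equation is read off, for all test functions at once, from an identity between two finite measures. This removes the density theorem on which the earlier proof rests, together with the penalized problems and the $L^\infty$-estimate behind it.
\bigskip

{\bfseries Keywords.} Capacitary measures, relaxed Dirichlet problems, $\gamma$-convergence, fractional Sobolev spaces
\bigskip

{\bfseries MSC (2020) classification.} 49J45, 28A33, 31C25, 35R11

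\section*{Introduction}

The purpose of this paper is to simplify the proof of the compactness theorem for fractional capacitary measures \cite[Theorem 3.13]{Lentz}.

Let $W=H_0^s(\Omega)$, where $\Omega$ is a bounded Lipschitz domain and $s\in(0,1)$, carry one of the inner products listed in Section \ref{sec:spaces}. A capacitary measure $\mu$ and a functional $f\in W^*$ determine a unique solution $w=R_\mu f\in W\cap\Lmu$ of the relaxed Dirichlet problem
\begin{equation}\label{eq:rel}
(w,v)_W+\io wv\dd\mu=\dual{f}{v}\qquad\forall v\in W\cap\Lmu .
\end{equation}
The theorem says that for every sequence $(\mu_k)$ of capacitary measures there are a subsequence and a capacitary measure $\bar\mu$ such that $R_{\mu_k}f\rightharpoonup R_{\bar\mu}f$ in $W$ for all $f\in W^*$.

For $s=1$, compactness goes back to Dal Maso and Mosco \cite{DMMosco}, who used $\Gamma$-convergence. Dal Maso and Garroni \cite{DMG} gave a direct proof based on the functions $z_k=R_{\mu_k}1$, and Dal Maso and Murat \cite{DMM97,DMM04} developed this method further. For strongly local Dirichlet forms, see \cite{BT}. The only proof of the fractional theorem that we know of is that of Lentz \cite{Lentz}, which adapts \cite{DMG,DMM97}.

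In that proof, $\bar\mu$ is built from the weak limit $\bar z$ of $(z_k)$. The equation for a weak limit $\bar w$ of $(R_{\mu_k}f)$ is first obtained for the test functions $\varphi\bar z$ with $\varphi\in\Cinf$. One then has to show that these products are dense in $W\cap L^2_{\bar\mu}(\Omega)$.

We avoid this step. For $0\le f\le1$, both residuals
\[
\lambda=f-(\bar w,\cdot)_W\qquad\text{and}\qquad \eta=1-(\bar z,\cdot)_W
\]
are non-negative measures, and the equation for the special test functions says precisely that
\begin{equation}\label{eq:key}
\bar z\dd\lambda=\bar w\dd\eta .
\end{equation}
An identity between measures can be divided by $\bar z$ on $\{\bar z>0\}$ with no need for the quotient to belong to a Sobolev space. This gives $\mathrm{d}\lambda=\bar w\dd\bar\mu$ on that set, which is the limit equation.

As a result we do not need the density theorem \cite[Lemma 3.11]{Lentz} or the tools used to prove it: penalized problems, comparison of solutions for different measures, the $L^\infty$-bound for $\bar z$, and products and quotients of Sobolev functions \cite[Lemmas 3.4, 3.2, 3.8, 1.6, 1.7]{Lentz}. We also neither use nor reprove the fact that $R_\mu1$ determines $\mu$ \cite[Lemmas 2.9, 3.5, 3.6]{Lentz}, which is not part of the compactness statement. Two of the remaining steps become shorter as well. The sign of the residual follows from one energy comparison in place of the case analysis in \cite[Lemma 3.3]{Lentz}. The passage to the limit in \cite[Lemma 3.10]{Lentz} reduces to pairing a weakly and a strongly convergent sequence.

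Several ingredients are taken from earlier work. The formula for $\bar\mu$, the idea of the proof of its regularity, and the crosswise testing of the two equations come from \cite{DMG,DMM97,Lentz}. Oscillating test functions of this kind were already used in \cite{CM}. Treating the residual of a weak limit as a measure is familiar from nonlinear problems in varying domains, see \cite{CD,DMS}. The truncated competitor in Lemma \ref{lm:sign} is a standard device for showing that minimizers are subsolutions, cf.\ \cite{AC}. Our contribution is the observation that \eqref{eq:key} can replace the density argument.

Section \ref{sec:spaces} describes the space $W$, and Section \ref{sec:cap} recalls capacities and $\gamma$-convergence. Only textbook facts are quoted there without proof. The theorem is proved in Section \ref{sec:compact}.

\subsection*{Notation}
We fix a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$, and $s\in(0,1)$. The inner product and the duality pairing of $W$ are $(\cdot,\cdot)_W$ and $\dual{\cdot}{\cdot}$. The Riesz map $A\colon W\to W^*$ is given by $Aw=(w,\cdot)_W$. A function $f\in\Ltwo$ acts on $W$ by $v\mapsto\io fv\dd x$. For $f\in W^*$, we write $f\ge0$ if $\dual{f}{v}\ge0$ whenever $0\le v\in W$. Finally, $w_+=\max(w,0)$, and $1_B$ is the indicator function of $B$.

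\section{Fractional Sobolev spaces}\label{sec:spaces}

Let $c_{d,s}=s4^s\Gamma(s+\frac d2)/(\pi^{d/2}\Gamma(1-s))$. The space $W=H_0^s(\Omega)$ is the closure of $\Cinf$ in $H^s(\Omega)$. As in \cite{Lentz}, we allow three choices for $\|w\|_W^2$:
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle \io w^2\dd x+\frac{c_{d,s}}2\io\io\frac{(w(x)-w(y))^2}{|x-y|^{d+2s}}\dd y\dd x$;
\item for $s\ne\frac12$, the same expression with $\R^d$ in place of $\Omega$ and $w$ extended by zero;
\item for $s\ne\frac12$, the sum $\sum_n\sigma_n^s(w,\phi_n)_{\Ltwo}^2$, where $\sigma_n$ and $\phi_n$ are the eigenvalues and orthonormal eigenfunctions of the Dirichlet Laplacian.
\end{enumerate}
These norms are equivalent \cite{Grisvard,LM}, and $W$ embeds compactly into $\Ltwo$ \cite[Theorem 7.1]{DPV}. With $Du(x,y)\coloneqq u(x)-u(y)$, each of the inner products has the form
\begin{equation}\label{eq:form}
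(u,v)_W=\int_{\Omega\times\Omega}Du\,Dv\dd m+\io\kappa uv\dd x,\qquad \mathrm{d}m=\tfrac12J(x,y)\dd x\dd y,
\end{equation}
where $\kappa\ge0$ and $0\le J(x,y)\le c_{d,s}|x-y|^{-d-2s}$.

Indeed, in (a) and (b) the kernel $J$ equals this upper bound, and $\kappa(x)$ equals $1$ and $1+c_{d,s}\int_{\R^d\setminus\Omega}|x-y|^{-d-2s}\dd y$, respectively. In (c), let $p_t$ be the Dirichlet heat kernel and $\mathrm{d}\nu=\frac{s}{\Gamma(1-s)}t^{-1-s}\dd t$. The formula $\sigma^s=\int_0^\infty(1-e^{-\sigma t})\dd\nu(t)$ gives \eqref{eq:form} with
\[
J(x,y)=\int_0^\infty p_t(x,y)\dd\nu(t),\qquad \kappa(x)=\int_0^\infty\Big(1-\io p_t(x,y)\dd y\Big)\dd\nu(t),
\]
cf.\ \cite{SV}. The bounds follow from $0\le p_t(x,y)\le(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)}$.

The quadratic form in \eqref{eq:form} does not increase when its argument is composed with a $1$-Lipschitz function that vanishes at $0$. We use this for $t\mapsto t_+$ and for the smooth functions
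\[
\theta_n(t)\coloneqq\sqrt{t^2+n^{-2}}-n^{-1}\ge0,
\]
which converge uniformly to $|t|$.

\begin{lemma}\label{lm:plus}
If $w\in W$, then $w_+\in W$ and $\|w_+\|_W\le\|w\|_W$.
\end{lemma}
\begin{proof}
Take $\varphi_n\in\Cinf$ with $\varphi_n\to w$ in $W$. The functions $\theta_n(\varphi_n)\in\Cinf$ are bounded in $W$ and tend to $|w|$ in $\Ltwo$. Hence $|w|$ and $w_+=\frac12(w+|w|)$ belong to $W$. The estimate follows from \eqref{eq:form}.
\end{proof}

\begin{lemma}\label{lm:comm}
Let $\varphi\in\Cinf$. Then $\varphi u\in W$ for all $u\in W$. If $w_k\rightharpoonup\bar w$ and $z_k\rightharpoonup\bar z$ in $W$, then
\[
(w_k,\varphi z_k)_W-(z_k,\varphi w_k)_W\to(\bar w,\varphi\bar z)_W-(\bar z,\varphi\bar w)_W .
\]
\end{lemma}
\begin{proof}
Put $Tu(x,y)\coloneqq u(y)D\varphi(x,y)$. Since $\varphi$ is Lipschitz and $\sup_{y\in\Omega}\io|x-y|^{2-d-2s}\dd x<\infty$, the operator $T\colon\Ltwo\to L^2_m(\Omega\times\Omega)$ is bounded. The product rule
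\[
D(\varphi u)=\varphi(x)Du+Tu
\]
therefore gives $\|\varphi u\|_W\le C\|u\|_W$ on $\Cinf$, and the first claim follows by density. The same rule shows
\[
(w_k,\varphi z_k)_W-(z_k,\varphi w_k)_W=\int_{\Omega\times\Omega}(Dw_k\,Tz_k-Dz_k\,Tw_k)\dd m,
\]
and likewise for $\bar w,\bar z$. In $L^2_m(\Omega\times\Omega)$ we have $Dw_k\rightharpoonup D\bar w$ and $Dz_k\rightharpoonup D\bar z$, while $Tw_k\to T\bar w$ and $Tz_k\to T\bar z$ by the compact embedding. This proves the second claim.
\end{proof}

\section{Fractional capacities}\label{sec:cap}

\begin{definition}
The capacity of a compact set $K\subset\Omega$ is
\[
\caps(K)\coloneqq\inf\{\|\varphi\|_W^2:\varphi\in\Cinf,\ \varphi\ge1_K\}.
\]
The capacity of an open set is the supremum over its compact subsets, and that of an arbitrary subset of $\Omega$ is the infimum over its open supersets.
\end{definition}

The abbreviation q.e.\ (\emph{quasi everywhere}) means outside a set of capacity zero. A function is \emph{quasi continuous} if its restriction to $\Omega\setminus O$ is continuous for open sets $O$ of arbitrarily small capacity. A set $U\subseteq\Omega$ is \emph{quasi open} if $U\cup O$ is open for open sets $O$ of arbitrarily small capacity.

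The form \eqref{eq:form} is a regular Dirichlet form with core $\Cinf$, and $\caps$ is equivalent to its capacity, see \cite[Theorem 2.1.1, Lemma 2.2.7]{FOT}. We use the following basic facts from \cite[Section 2.1]{FOT}, which already underlie the formulation of \eqref{eq:rel}.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} The capacity is countably subadditive.
\item\label{C2} Each $w\in W$ has a quasi continuous Borel representative, which is unique q.e. If $w\ge0$ a.e., then this representative is non-negative q.e.
\item\label{C3} If $w_k\to w$ in $W$, then these representatives converge q.e.\ along a subsequence.
\end{enumerate}
We always work with these representatives. By the definitions, sets of capacity zero are quasi open, and so is $G\cap\{w>t\}$ for open $G\subseteq\Omega$, $w\in W$ and $t\in\R$. By \ref{C1}, countable unions of quasi open sets are quasi open.

The next lemma is classical, cf.\ \cite[Section 2.2]{FOT}. We include its proof.

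\begin{lemma}\label{lm:radon}
Let $0\le\lambda\in W^*$. Then there is a Radon measure on $\Omega$, again called $\lambda$, that vanishes on Borel sets of capacity zero and satisfies
\[
v\in L^1_\lambda(\Omega)\quad\text{and}\quad\dual{\lambda}{v}=\io v\dd\lambda\qquad\forall v\in W.
\]
\end{lemma}
\begin{proof}
A non-negative distribution is a Radon measure, so the formula holds on $\Cinf$. Inserting functions $\varphi\ge1_K$ gives $\lambda(K)\le\|\lambda\|_{W^*}\caps(K)^{1/2}$ for compact $K$. This bound passes to open sets by inner regularity. Hence Borel sets of capacity zero are $\lambda$-null.

For $\varphi\in\Cinf$, Fatou's lemma yields
\[
\io|\varphi|\dd\lambda\le\liminf_{n\to\infty}\dual{\lambda}{\theta_n(\varphi)}\le\|\lambda\|_{W^*}\|\varphi\|_W .
\]
Given $v\in W$, use \ref{C3} to choose $\varphi_n\in\Cinf$ with $\varphi_n\to v$ in $W$ and q.e. Then $(\varphi_n)$ is a Cauchy sequence in $L^1_\lambda(\Omega)$ that tends to $v$ $\lambda$-a.e. Thus $\varphi_n\to v$ in $L^1_\lambda(\Omega)$, and the formula holds for $v$.
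\end{proof}

\begin{definition}\label{def:M}
A Borel measure $\mu$ on $\Omega$ with values in $[0,\infty]$ is called capacitary, written $\mu\in\M$, if for all Borel sets $B\subseteq\Omega$
\begin{enumerate}[label=(\roman*)]
\item $\caps(B)=0$ implies $\mu(B)=0$,
\item $\mu(B)=\inf\{\mu(U):U\supseteq B\text{ quasi open}\}$.
\end{enumerate}
\end{definition}
A quasi open set differs from a Borel set by a set of capacity zero, so $\mu(U)$ is well defined in view of (i).

Let $\mu\in\M$. By \ref{C3} and Fatou's lemma, $W\cap\Lmu$ is complete for the inner product on the left of \eqref{eq:rel}. By the Riesz theorem, \eqref{eq:rel} therefore has a unique solution $R_\mu f$ for each $f\in W^*$. It is the unique minimizer over $W$ of
\begin{equation}\label{eq:energy}
u\mapsto E(u)+\frac12\io u^2\dd\mu,\qquad\text{where}\quad E(u)\coloneqq\frac12\|u\|_W^2-\dual{f}{u}.
\end{equation}
The operator $R_\mu$ is linear, and testing \eqref{eq:rel} with the solution gives
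\begin{equation}\label{eq:bound}
\|R_\mu f\|_W\le\|f\|_{W^*}.
\end{equation}

\begin{definition}
Let $\mu_k,\bar\mu\in\M$. We write $\mu_k\gammaTo\bar\mu$ if $R_{\mu_k}f\rightharpoonup R_{\bar\mu}f$ in $W$ for all $f\in W^*$.
\end{definition}

\section{Compactness of capacitary measures}\label{sec:compact}

The proof needs two lemmas. The first provides the sign of the residuals, and the second provides the candidate for the limit.

\begin{lemma}\label{lm:sign}
Let $\mu\in\M$, $0\le f\in W^*$ and $w=R_\mu f$. Then $w\ge0$ and $f-Aw\ge0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:plus} and $f\ge0$, we have $E(u_+)\le E(u)$ for all $u\in W$. Hence $w_+$ also minimizes \eqref{eq:energy}, so $w=w_+$.

Let $0\le v\in W$ and $t>0$. Since $0\le(w-tv)_+\le w$ q.e., replacing $w$ by $(w-tv)_+$ does not increase the $\mu$-integral in \eqref{eq:energy}. Minimality of $w$ thus gives
\[
E(w)\le E((w-tv)_+)\le E(w-tv)=E(w)+t\dual{f-Aw}{v}+\frac{t^2}2\|v\|_W^2 .
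\]
Subtract $E(w)$, divide by $t$ and let $t\searrow0$.
\end{proof}

\begin{lemma}\label{lm:measure}
Let $0\le z\in W$ and $0\le\eta\in W^*$. For Borel sets $B\subseteq\Omega$ put
\begin{equation}\label{eq:mu}
\mu(B)\coloneqq\begin{cases}\displaystyle\int_B\frac{\mathrm{d}\eta}{z}&\text{if }\caps(B\cap\{z=0\})=0,\\[1ex] \infty&\text{otherwise.}\end{cases}
\end{equation}
Then $\mu\in\M$, and every $v\in W\cap\Lmu$ vanishes q.e.\ on $\{z=0\}$.
\end{lemma}
\begin{proof}
We may take $z\ge0$ everywhere. By \ref{C1} and Lemma \ref{lm:radon}, $\mu$ is a Borel measure with property (i) of Definition \ref{def:M}. If $v\in W\cap\Lmu$, then each set $\{|v|>1/n\}$ has finite measure and therefore meets $\{z=0\}$ in a set of capacity zero. This proves the last claim.

For property (ii) it suffices to consider $\mu(B)<\infty$. Let $\epsilon>0$. The sets $U_n\coloneqq\{z>1/n\}$, $n\ge1$, satisfy $\mu(U_n)\le n^2\io z\dd\eta<\infty$. Finite Borel measures on $\Omega$ are outer regular, so there are open sets $O_n\supseteq B$ with $\mu((O_n\setminus B)\cap U_n)\le2^{-n}\epsilon$. The set
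\[
U\coloneqq(B\cap\{z=0\})\cup\bigcup_{n\ge1}(O_n\cap U_n)
\]
is quasi open, because $B\cap\{z=0\}$ has capacity zero. It contains $B$, and $\mu(U\setminus B)\le\epsilon$.
\end{proof}

We now come to the main step.

\begin{proposition}\label{prop:main}
Let $(\mu_k)\subset\M$ and suppose that $z_k\coloneqq R_{\mu_k}1\rightharpoonup\bar z$ in $W$. Then $\bar z\ge0$ and $\eta\coloneqq1-A\bar z\ge0$. Moreover, $\mu_k\gammaTo\bar\mu$, where $\bar\mu\in\M$ is given by \eqref{eq:mu} with $z=\bar z$.
\end{proposition}
\begin{proof}
The inequalities of Lemma \ref{lm:sign} are preserved under weak convergence. Hence $\bar z\ge0$ and $\eta\ge0$, and $\bar\mu\in\M$ by Lemma \ref{lm:measure}.

Consider first $f\in\Linf$ with $0\le f\le1$. By \eqref{eq:bound}, the sequence $w_k\coloneqq R_{\mu_k}f$ is bounded in $W$. Let $\bar w$ be the weak limit of any weakly convergent subsequence. Applying Lemma \ref{lm:sign} to $f$ and to $1-f$ and passing to the limit, we find
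\[
0\le\bar w\le\bar z\qquad\text{and}\qquad\lambda\coloneqq f-A\bar w\ge0 .
\]
By \ref{C2} we may assume that $0\le\bar w\le\bar z$ holds everywhere. By Lemma \ref{lm:radon} we may regard $\lambda$ and $\eta$ as measures.

Let $\varphi\in\Cinf$. Test the equation for $w_k$ with $\varphi z_k$ and the equation for $z_k$ with $\varphi w_k$. Both test functions lie in $W\cap L^2_{\mu_k}(\Omega)$. The two $\mu_k$-integrals are equal, so
\[
(w_k,\varphi z_k)_W-(z_k,\varphi w_k)_W=\io\varphi\,(fz_k-w_k)\dd x .
\]
By Lemma \ref{lm:comm}, this identity also holds for $\bar w$ and $\bar z$. After rearranging, it reads $\dual{\lambda}{\varphi\bar z}=\dual{\eta}{\varphi\bar w}$, that is,
\[
\io\varphi\bar z\dd\lambda=\io\varphi\bar w\dd\eta\qquad\forall\varphi\in\Cinf .
\]
The finite Borel measures $\bar z\dd\lambda$ and $\bar w\dd\eta$ therefore coincide. Dividing by $\bar z$ on $\{\bar z>0\}$ and using $\bar w=0$ on $\{\bar z=0\}$, we obtain
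\[
\bar w\dd\bar\mu=1_{\{\bar z>0\}}\dd\lambda .
\]
Consequently, every $v\in W$ that vanishes q.e.\ on $\{\bar z=0\}$ satisfies
\begin{equation}\label{eq:limit}
\io\bar wv\dd\bar\mu=\io v\dd\lambda=\dual{f}{v}-(\bar w,v)_W,
\end{equation}
and the integrals converge absolutely by Lemma \ref{lm:radon}. The choice $v=\bar w$ shows $\bar w\in L^2_{\bar\mu}(\Omega)$. By Lemma \ref{lm:measure}, every $v\in W\cap L^2_{\bar\mu}(\Omega)$ is allowed in \eqref{eq:limit}. Thus $\bar w=R_{\bar\mu}f$. As this limit does not depend on the subsequence, the whole sequence $(R_{\mu_k}f)$ converges weakly to $R_{\bar\mu}f$.

Finally, the set of all $f\in W^*$ with $R_{\mu_k}f\rightharpoonup R_{\bar\mu}f$ is a linear subspace, and it is closed by \eqref{eq:bound}. By what we have shown, it contains $\Linf$. The latter is dense in $W^*$, since $W$ is reflexive and only $0\in W$ annihilates $\Linf$. Hence the subspace is all of $W^*$.
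\end{proof}

\begin{theorem}\label{tm:compact}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $s\in(0,1)$, and let $W=H_0^s(\Omega)$ carry one of the norms \textup{(a)--(c)} of Section \ref{sec:spaces}. Then every sequence $(\mu_k)\subset\M$ has a subsequence that $\gamma$-converges to some $\bar\mu\in\M$.
\end{theorem}
\begin{proof}
By \eqref{eq:bound}, a subsequence of $(R_{\mu_k}1)$ converges weakly in $W$. Apply Proposition \ref{prop:main} to this subsequence.
\end{proof}

The convergence criterion of \cite[Lemma 3.12]{Lentz} also follows, again without a uniqueness result for the measure.

\begin{corollary}
Let $\mu_k,\mu\in\M$. Then $\mu_k\gammaTo\mu$ if and only if $R_{\mu_k}1\rightharpoonup R_\mu1$ in $W$.
\end{corollary}
\begin{proof}
Necessity is clear. If $R_{\mu_k}1\rightharpoonup R_\mu1$, then Proposition \ref{prop:main} assigns the same $\gamma$-limit $\bar\mu$ to $(\mu_k)$ and to the constant sequence $(\mu)$. The latter convergence means $R_\mu=R_{\bar\mu}$, so $\mu_k\gammaTo\mu$.
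\end{proof}

\end{document}
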